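# Counting and Teaching Half-Spaces on the Integer Grid in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold unit with $d$ quantized inputs realizes the half-spaces of the grid $\{0,\dots,n\}^d$. Earlier work determined the asymptotic number of these concepts, and the typical size of their teaching sets, for $d=2$.

We solve both problems for every fixed $d$. First, we show that there are $(\kappa_d+o(1))\,2n^{d^2}/d!$ half-spaces, where $\kappa_d$ is an explicit probability. In dimension three this number is asymptotic to $14n^9/(9\pi^2\zeta(3))$.

Second, we show that the size of the minimal teaching set of a uniformly random half-space has a limit law. In dimension three its mean is $61367/12096$. We also determine the behavior of $\kappa_d$ and of this mean for large $d$.

## 1. Introduction

We study how many classifiers a linear threshold unit can realize on quantized inputs, and how many examples are needed to specify a typical one. For example, on $\{0,1\}^3$ there are 104 half-spaces. To specify the one containing only the origin, a teacher shows the origin and its three neighbors. To specify a face of the cube, the teacher has to show all eight points. On average, $512/104$ examples are needed.

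For $N$ points in general position in $\mathbb R^d$, both questions were answered by Cover [Cov65]. There are asymptotically $2N^d/d!$ half-spaces, and the average number of examples needed tends to $2d$. Quantized data is far from general position: a constant fraction of all $d$-tuples of grid points span a hyperplane containing further grid points. Cover's answers are therefore only upper bounds for the grid (see [FSTT91] for the second one).

In the plane, the grid is well understood. The number of half-planes of $\{0,\dots,n\}^2$ is asymptotic to $6n^4/\pi^2$ [KLB90, AZ91], with refined estimates in [Ale10, HM13]. Minimal teaching sets have three or four points, and their average size tends to $7/2$ [ABZ15]. For fixed $d\ge3$, the largest minimal teaching set has $\Theta(\log^{d-2}n)$ points [SZ98, CZ13]. To our knowledge, no asymptotic formula for the number of half-spaces or for the average teaching set was known for any $d\geq3$. The opposite regime, with a fixed number of input values and growing $d$, is a separate problem, see [Zue89].

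One of our tools comes from the iterative learner of Khazraei, Kötzing and Seidel [KKS20]. It represents a half-space of $\mathbb Z^d$ by a *lock*: two sets of $d$ affinely independent points, called basic sets, which face each other on adjacent lattice hyperplanes. Once it holds a lock, it ignores consistent data. We use this idea for the limit law of the teaching set size. Each half-space is charged to basic sets on its boundary. A relaxed lock then shows that, typically, all but boundedly many of the parallel lattice hyperplanes can be ignored. What remains is a finite configuration whose distribution has a limit.

In Section 3 we express both quantities through basic sets. In Section 4 we evaluate them in dimensions two and three. For $d=3$ the number of half-spaces and the limit of the average teaching set size are
$$\Big(\frac{14}{9\pi^2\zeta(3)}+o(1)\Big)n^9\qquad\text{and}\qquad \frac{61367}{12096}=5.073\ldots$$

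In Section 5 we treat arbitrary $d$. The grid attains a fraction $\kappa_d+o(1)$ of Cover's count, and the average teaching set size converges to a constant $\sigma_d$. Both constants are given by an explicit random lattice. We have no closed form for them when $d\ge4$, but Section 6 shows that, as $d\to\infty$,
$$1-\kappa_d\sim\frac{d^3}{8}\Big(\frac23\Big)^d,\qquad 2d-\sigma_d\sim\frac{d^3}{4}\Big(\frac23\Big)^d .$$
In Section 7 we use locks to prove that the whole distribution of the teaching set size converges.

Section 2 fixes the notation and the known facts used throughout.

## 2. Half-Spaces and Teaching Sets

Let $d\ge2$, $r=d-1$, $G_n=\{0,\dots,n\}^d$ and $Z_d=\zeta(2)\cdots\zeta(d)$. Outside Section 6, $d$ is fixed and $n\to\infty$. We write $[P]$ for the indicator of a statement $P$. The *rank* of a finite set $S\subseteq\mathbb R^d$ is $\operatorname{rk}S=\dim\operatorname{aff}S+1$, with $\operatorname{rk}\emptyset=0$.

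A *half-space* of a finite set $X\subseteq\mathbb R^d$ is a labeling $f\colon X\to\{-1,1\}$ that equals the sign of an affine function on $X$. The affine functions representing $f$ form an open polyhedral cone in $\mathbb R^{d+1}$, the *region* of $f$. We denote the number of half-spaces by $t(X)$. By the formula of Winder [Win66] and Zaslavsky [Zas75],
$$t(X)=\sum_{S\subseteq X}(-1)^{|S|-\operatorname{rk}S}.\tag{1}$$

A *teaching set* for $f$ is a subset of $X$ on which no other half-space agrees with $f$ [GK95]. A point is *essential* for $f$ if changing only its label gives another half-space. The essential points correspond to the facets of the region, and they form the unique minimal teaching set [ABS95, SZ98]. We denote their number by $\tau(f)$ and put $s(X)=\sum_f\tau(f)$.

An integer $d\times r$ matrix $M$ is *primitive* if its maximal minors are coprime. Equivalently, $\det(M\,|\,v)=1$ for some $v\in\mathbb Z^d$. Equivalently again, $z\mapsto Mz$ maps $\mathbb Z^r$ bijectively onto the integer points of a hyperplane. In growing cubes centered at the origin, primitive matrices have density $1/Z_d$ [MRW11].

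**Lemma 2.1.** *Let $D\subseteq\mathbb R^d\times\mathbb R^{d\times r}$ be bounded and Jordan measurable. Then $nD$ contains $(\operatorname{vol}D/Z_d+o(1))\,n^{d^2}$ integer pairs $(x_0,M)$ with $M$ primitive.*

*Proof.* Call $M$ $P$-good if it has rank $r$ modulo every prime $p\le P$. The primitive matrices are those that are $P$-good for all $P$. By the Chinese remainder theorem, $P$-good matrices have density $\prod_{p\le P}\prod_{i=2}^d(1-p^{-i})$, both in $nD$ and in centered cubes. This product tends to $1/Z_d$. Hence the density in centered cubes of the $P$-good matrices that are not primitive tends to $0$ as $P\to\infty$. Since $D$ lies in a centered cube, the claim follows. ∎

Finally, we need the zeta function of $\mathbb Z^r$, see [LS03]. Summing over all lattices $\Lambda\supseteq\mathbb Z^r$ in $\mathbb R^r$,
$$\sum_\Lambda[\Lambda:\mathbb Z^r]^{-z}=\zeta(z)\zeta(z-1)\cdots\zeta(z-r+1)\qquad(z>r).\tag{2}$$
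For $z=d$ the sum equals $Z_d$.

## 3. Comparison with Points in General Position

We first obtain a companion of (1) for teaching sets.

**Lemma 3.1.** *We have*
$$s(X)=2\sum_{S\subseteq X}(-1)^{|S|-\operatorname{rk}S}\,|S|.\tag{3}$$
*If $|X|\ge2$, then (1) and (3) remain true when the sums are restricted to $\operatorname{rk}S\equiv d\pmod 2$ and doubled.*

*Proof.* Every half-space of $X\setminus\{x\}$ has one or two extensions to $X$. It has two exactly when $x$ is essential for them. So $x$ is essential for $2(t(X)-t(X\setminus\{x\}))$ half-spaces. By (1), this number is $2\sum_{S\ni x}(-1)^{|S|-\operatorname{rk}S}$. Summing over $x$ gives (3).

For the second statement, add the vanishing sums $\sum_S(-1)^{|S|-d}$ and $2\sum_S(-1)^{|S|-d}|S|$ to (1) and (3), respectively. ∎

The restriction removes all sets of rank $d+1$. The main contribution then comes from sets that span a hyperplane. We group these with Whitney's broken circuit method [Whi32].

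**Definition 3.2.** A *basic set* is a set of $d$ affinely independent points. Order $\mathbb R^d$ lexicographically. For an affinely independent $B\subseteq X$, a point $y\in X\setminus B$ is *active* if $y\in\operatorname{aff}\{b\in B: b<y\}$. We write $\operatorname{act}B$ for the number of active points, and $\beta_j(X)$ for the number of basic sets $B\subseteq X$ with $\operatorname{act}B=j$.

**Lemma 3.3.** *Summing over all affinely independent $B\subseteq X$,*
$$t(X)=\sum_B[\operatorname{act}B=0],\qquad s(X)=2\sum_B\big(|B|\,[\operatorname{act}B=0]-[\operatorname{act}B=1]\big).\tag{4}$$
*Moreover,*
$$t(X)=2\beta_0(X)+O(|X|^{d-2}),\qquad s(X)=4d\beta_0(X)-4\beta_1(X)+O(|X|^{d-2}).\tag{5}$$

*Proof.* Assign to $S$ the set $B$ of those points of $S$ that are not in the affine hull of the smaller points of $S$. Then $\operatorname{rk}S=|B|$. The sets assigned to a given $B$ are exactly the unions of $B$ with a set of active points. Their contributions to (1) and (3) are the terms of (4), because
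$$\sum_i(-1)^i\binom ai=[a=0],\qquad\sum_i(-1)^i\,i\binom ai=-[a=1].$$
By Lemma 3.1 we may keep only the terms with $|B|\equiv d\pmod 2$ and double them. Those with $|B|\le d-2$ contribute $O(|X|^{d-2})$. ∎

In general position no basic set has an active point, and (5) gives Cover's asymptotics. On the grid we have to determine how often a basic set has no active point and how often it has exactly one.

## 4. Half-Spaces in Dimensions Two and Three

In low dimension a different grouping gives closed forms. The case $d=2$ of the following theorem is known [KLB90, ABZ15], and we include it as a check of the method.

**Theorem 4.1.** *For $d=2$ we have $t(G_n)\sim 6n^4/\pi^2$ and $s(G_n)/t(G_n)\to7/2$. For $d=3$ we have*
$$t(G_n)\sim\frac{14}{9\pi^2\zeta(3)}\,n^9,\qquad\frac{s(G_n)}{t(G_n)}\to\frac{61367}{12096}.$$

For a lattice polytope $P$, let $m(P)$ be the number of its lattice points and $c(P)$ the number of those that are not vertices. The next cancellation is familiar from the theory of convex geometries, see [ERW02].

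**Lemma 4.2.** *Let $P$ be a lattice polytope, $m=m(P)$ and $c=c(P)$. Summing over all $S\subseteq\mathbb Z^d$ with convex hull $P$,*
$$\sum_S(-1)^{|S|}=(-1)^m[c=0],\qquad\sum_S(-1)^{|S|}|S|=(-1)^m\big(m[c=0]+[c=1]\big).$$

*Proof.* Such an $S$ consists of the $m-c$ vertices and an arbitrary subset of the other $c$ lattice points. Apply the two binomial identities from Lemma 3.3. ∎

**Definition 4.3.** Let $P\subseteq\mathbb R^r$ be an $r$-dimensional lattice polytope. A *copy* of $P$ is its image under a map $z\mapsto x_0+Mz$ with $x_0\in\mathbb Z^d$ and $M$ primitive. Let $\operatorname{Aut}P$ be the group of affine automorphisms of $\mathbb Z^r$ that preserve $P$. Let $v(P)$ be the volume of the set of $(a_0,a)\in\mathbb R\times\mathbb R^r$ with $0\le a_0+a\cdot z\le1$ on $P$.

Every $r$-dimensional lattice polytope in $\mathbb R^d$ is a copy of some $P$, which is unique up to affine automorphisms of $\mathbb Z^r$. Integrating over $a_0$ gives
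$$v(P)=\tfrac1d\operatorname{vol}\{a: |a\cdot(z-z')|\le1\text{ for all vertices }z,z'\text{ of }P\}.\tag{6}$$

**Lemma 4.4.** *The cube $[0,n]^d$ contains $\big(v(P)^d/(Z_d\,|\operatorname{Aut}P|)+o(1)\big)n^{d^2}$ copies of $P$.*

*Proof.* Each copy arises from $|\operatorname{Aut}P|$ pairs $(x_0,M)$. It lies in the cube if and only if each of the $d$ rows of $(x_0\,|\,M)$ lies in the $n$-fold dilate of the set defining $v(P)$. Apply Lemma 2.1. ∎

*Proof of Theorem 4.1.* We use the restricted sums of Lemma 3.1. Sets of rank $d-2$ contribute $O(n^3)$. We group the sets of rank $d$ by their convex hull. By Lemma 4.2, only polytopes with $c\le1$ remain. As listed below, these fall into finitely many classes. So Lemma 4.4 gives $t(G_n)\sim2n^{d^2}T/Z_d$ and $s(G_n)\sim4n^{d^2}T'/Z_d$, where
$$T=\sum_{P:\,c=0}\frac{(-1)^{m-d}\,v(P)^d}{|\operatorname{Aut}P|},\qquad T'=\sum_{P:\,c\le1}\frac{(-1)^{m-d}\big(m[c=0]+[c=1]\big)v(P)^d}{|\operatorname{Aut}P|}.$$

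For $d=2$ the classes are the segments of lengths $1$ and $2$. They have $v=1$ and $v=1/2$, and two automorphisms each. Thus $T=1/2$ and $T'=1-1/8$, as claimed.

For $d=3$ we use the classification of lattice polygons with at most one interior lattice point [Rab89, PR00].

1. A polygon without interior lattice points is equivalent to $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ or to $\operatorname{conv}\{(0,0),(a,0),(0,1),(b,1)\}$ with $a\ge\max(b,1)$ and $b\ge0$. Four of these have $c\le1$.
2. There are sixteen classes with exactly one interior lattice point. In five of them every lattice point on the boundary is a vertex.

The table lists these nine classes, with $v$ computed from (6). The last column is the contribution to $186624\,T'$.

| vertices | $m$ | $c$ | $v$ | automorphisms | contribution |
|---|---|---|---|---|---|
| $(0,0),(1,0),(0,1)$ | 3 | 0 | $1$ | 6 | $93312$ |
| $(0,0),(1,0),(0,1),(1,1)$ | 4 | 0 | $2/3$ | 8 | $-27648$ |
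| $(0,0),(2,0),(0,1)$ | 4 | 1 | $1/2$ | 2 | $-11664$ |
| $(0,0),(2,0),(0,1),(1,1)$ | 5 | 1 | $5/12$ | 2 | $6750$ |
| $(1,0),(0,1),(-1,-1)$ | 4 | 1 | $1/3$ | 6 | $-1152$ |
| $\pm(1,0),\pm(0,1)$ | 5 | 1 | $1/3$ | 8 | $864$ |
| $(1,0),(0,1),\pm(1,1)$ | 5 | 1 | $11/36$ | 2 | $2662$ |
| $\pm(1,0),\pm(0,1),(1,1)$ | 6 | 1 | $5/18$ | 2 | $-2000$ |
| $\pm(1,0),\pm(0,1),\pm(1,1)$ | 7 | 1 | $1/4$ | 12 | $243$ |

Hence $T=1/6-1/27=7/54$ and $T'=61367/186624$. This gives $2T/Z_3=14/(9\pi^2\zeta(3))$ and $2T'/T=61367/12096$. ∎

## 5. Proof of the Asymptotics in Arbitrary Dimension

For $d\ge4$ infinitely many classes of polytopes survive the cancellation. We therefore return to basic sets and describe the grid points on the hyperplane of a random one.

**Definition 5.1.** Let $u_0,\dots,u_r$ be uniform in $[0,1]^d$, and let $U$ be the matrix with columns $u_i-u_0$ for $1\le i\le r$. Let $\Lambda\supseteq\mathbb Z^r$ be a random lattice, taking each value with probability $[\Lambda:\mathbb Z^r]^{-d}/Z_d$. This is a probability distribution by (2). All these variables are independent. The *random section* is the almost surely finite set
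$$Y=(u_0+U\Lambda)\cap[0,1]^d .$$
Let $N=N(u,\Lambda)$ be the number of points of $Y$ that are active for $\{u_0,\dots,u_r\}$. We define
$$\kappa_d=\Pr[N=0],\qquad\sigma_d=2d-2\,\frac{\Pr[N=1]}{\Pr[N=0]}.$$

**Lemma 5.2.** *We have $0<\kappa_d<1$.*

*Proof.* With positive probability, $\Lambda=\mathbb Z^r$ and $u_0,\dots,u_r$ are within $1/(4d)$ of the $d$ unit vectors in the maximum norm. Let $a\in\mathbb Z^d$ have sum $1$ and not be a unit vector. Then some entry of $a$ is at most $-\|a\|_1/(3d)$, so the corresponding coordinate of $\sum_i a_iu_i$ is negative. Hence $Y=\{u_0,\dots,u_r\}$ and $N=0$.

Also with positive probability, $u_0<u_1$ and $2u_1-u_0\in[0,1]^d$. Then $2u_1-u_0$ is active. ∎

We call $x=(x_0,\dots,x_r)\in G_n^d$ a *basic tuple* if its entries form a basic set. Let $M$ be the matrix with columns $x_i-x_0$, and put $\Lambda_x=\{\lambda\in\mathbb R^r:M\lambda\in\mathbb Z^d\}$. The integer points on the hyperplane of $x$ are $x_0+M\Lambda_x$. Therefore the number of active grid points is exactly $N(x/n,\Lambda_x)$.

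**Lemma 5.3.** *A uniform $x\in G_n^d$ is basic with probability tending to $1$, and $(x/n,\Lambda_x)$ converges in distribution to $(u,\Lambda)$. Here the set of lattices carries the discrete topology.*

*Proof.* Fix a lattice $\Lambda=T\mathbb Z^r$ of index $q$, so that $T^{-1}$ is integral and $|\det T|=1/q$. An integer tuple is basic with $\Lambda_x=\Lambda$ if and only if $MT$ is a primitive integer matrix. Every primitive matrix arises in this way. The map $M\mapsto MT$ multiplies volumes by $q^{-d}$.

So for Jordan measurable $D\subseteq([0,1]^d)^d$, Lemma 2.1 gives
$$\Pr[x/n\in D,\ \Lambda_x=\Lambda]\to q^{-d}\operatorname{vol}(D)/Z_d .$$
These limits have total mass $1$ by (2). ∎

**Theorem 5.4.** *For every $d\ge2$,*
$$t(G_n)=(\kappa_d+o(1))\,\frac{2n^{d^2}}{d!},\qquad\frac{s(G_n)}{t(G_n)}\to\sigma_d .$$

*Proof.* Fix $\Lambda$. For almost every $u$, the matrix $U$ has rank $r$, no point of $u_0+U\Lambda$ lies on the boundary of the cube, and no two of these points share their first coordinate.

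Near such a $u$, only finitely many $\lambda\in\Lambda$ can give points of the cube. Which of them do so, and their lexicographic order, does not change under small perturbations of $u$. A point outside the basic set is active exactly when it is larger than every $u_i$ at which its barycentric coordinate is nonzero. Hence $N(\cdot,\Lambda)$ is constant near $u$.

By Lemma 5.3 and the continuous mapping theorem,
$$d!\,\beta_j(G_n)/n^{d^2}\to\Pr[N=j].$$
Both claims now follow from (5) and Lemma 5.2. ∎

## 6. Half-Spaces in Large Dimension

By Theorem 4.1, $\kappa_2=0.607\ldots$ and $\kappa_3=0.393\ldots$ Nevertheless, the loss caused by quantization disappears as $d$ grows. As in Odlyzko's theorem on spans of random $\pm1$ vectors [Odl88], the dominant degeneracies are parallelograms.

**Theorem 6.1.** *As $d\to\infty$, we have $1-\kappa_d\sim\frac{d^3}8(2/3)^d$ and $2d-\sigma_d\sim\frac{d^3}4(2/3)^d$.*

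We call the $3\binom d3$ points $u_i+u_j-u_k$, with distinct $i,j,k$, the *parallelogram points*.

**Lemma 6.2.** *There is a constant $c<2/3$ such that, with probability $1-O(c^d)$, the set $Y$ consists of $u_0,\dots,u_r$ and at most one parallelogram point.*

*Proof.* Each coordinate of a parallelogram point lies in $[0,1]$ with probability $2/3$. For two different parallelogram points, these events are different polytopes in at most six variables. Their intersection therefore has volume less than $2/3$. There are finitely many patterns and $O(d^6)$ pairs, and the $d$ coordinates are independent. This handles the event that $Y$ contains two parallelogram points.

Every point of $Y$ has barycentric coordinates $a/q$, where $a\in\mathbb Z^d$ has coprime entries and $q=\sum_i a_i\ge1$. The vector $(a_1,\dots,a_r)/q$ has order $q$ modulo $\mathbb Z^r$. By (2), it belongs to $\Lambda$ with probability $q^{-d}$.

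By Ball's theorem [Bal86], hyperplane sections of the unit cube have volume at most $\sqrt2$. So each coordinate of $\sum_i a_iu_i/q$ has density at most $\sqrt2\,q/|a|$. Hence $a$ gives a point of $Y$ with probability at most
$$\min\big(1/q,\ \sqrt2/|a|\big)^d .$$
We sum this over all $a$ other than unit vectors and parallelogram vectors.

1. If $|a|^2\le4$, then $q\ge2$. The total is $O(d^42^{-d})$.
2. The range $5\le|a|^2\le512$ contributes $O(d^{512}(2/5)^{d/2})$, and $\sqrt{2/5}<2/3$.
3. For $512<h\le d$, at most $2^d\binom{d+h-1}{h}\le8^d$ vectors have $|a|^2=h$. Each contributes at most $16^{-d}$. The total is at most $d\,2^{-d}$.
4. A ball of radius $R\ge\sqrt d$ contains at most $(7R/\sqrt d)^d$ integer points, by comparing volumes. So a shell $R<|a|\le2R$ contributes at most $(20/\sqrt d)^d$. At most $4d$ such shells cover $\sqrt d<|a|\le16^d$.

It remains to exclude $|a|>16^d$. In this case $q>4^d$ or $|a/q|>4^d$.

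The first alternative forces $[\Lambda:\mathbb Z^r]>4^d$. By (2) with $z=d-\frac12$, this has probability at most $2^{-d}\zeta(\frac32)\zeta(\frac52)\cdots=O(2^{-d})$.

In the second alternative, some $|a_i/q|$ exceeds $4^d/\sqrt d$. The cube has diameter $\sqrt d$, so $u_i$ lies within distance $d\,4^{-d}$ of the affine hull of the other $u_j$. By Ball's theorem again, this happens for some $i$ with probability $O(d^24^{-d})$. ∎

*Proof of Theorem 6.1.* The point $u_i+u_j-u_k$ is an active point of $Y$ if and only if it lies in the cube and $u_k<u_i,u_j$. The conditions on the first coordinate have probability $1/6$. Those on each other coordinate have probability $2/3$. So the expected number of active parallelogram points is
$$3\binom d3\cdot\frac16\Big(\frac23\Big)^{d-1}\sim\frac{d^3}8\Big(\frac23\Big)^d .$$
The exceptional event of Lemma 6.2 contributes $O(d^3c^d)$ to this expectation. Outside that event, $N$ equals the number of active parallelogram points and is at most $1$. Hence $\Pr[N\ge1]$ and $\Pr[N=1]$ are both asymptotic to $\frac{d^3}8(2/3)^d$. ∎

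## 7. Locks and the Limit Law of Teaching Sets

The cancellations of Section 3 give the mean of $\tau$, but not its distribution. For the distribution we also have to look at grid points off the hyperplane of a basic set.

**Definition 7.1.** Let $x$ be a basic tuple whose matrix $M$ has an invertible upper $r\times r$ block $A$. Let $\ell_x(y)$ be the positive multiple of $\det(M\,|\,y-x_0)$ that maps $\mathbb Z^d$ onto $\mathbb Z$. The *layer* of $y$ is $k=\ell_x(y)$. Its *position* is $\lambda=A^{-1}(y-x_0)'$, where the prime deletes the last coordinate. The *shift* $\theta_x\in\mathbb R^r/\Lambda_x$ is the position of any integer point in layer $1$.

The integer points in layer $k$ have positions $\Lambda_x+k\theta_x$. Moreover, with $e_d$ the last unit vector,
$$y=x_0+M\lambda+k\delta e_d,\qquad|\delta|\le1,\tag{7}$$
since $1/\delta$ is the last coefficient of $\ell_x$, a nonzero integer. The block $A$ is invertible with probability tending to $1$ by Lemma 5.3. The definition of $\ell_x$ makes sense for all basic tuples.

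Equidistribution results like the next one are known in the geometry of numbers, see [Sch98, Mar10]. We give a short proof of the form needed here.

**Lemma 7.2.** *For uniform $x\in G_n^d$, the triple $(x/n,\Lambda_x,\theta_x)$ converges in distribution to $(u,\Lambda,\theta)$, where $\theta$ is uniform in $\mathbb R^r/\Lambda$ given $(u,\Lambda)$.*

*Proof.* Fix $\Lambda=T\mathbb Z^r$ with $\det T>0$. Replacing $M$ by $MT$, as in Lemma 5.3, reduces the claim to primitive matrices. For these the shift is $\theta_M=A^{-1}v'\bmod\mathbb Z^r$, where $\det(M\,|\,v)=1$. It does not depend on $x_0$.

Put $\chi(z)=e^{2\pi iz}$. By Lemma 5.3 and Weyl's criterion, it suffices to show that
$$\sum_{M\text{ primitive}}\varphi(M/n)\,\chi(h\cdot\theta_M)=o(n^{dr})\tag{8}$$
for every $h\in\mathbb Z^r\setminus\{0\}$ and every smooth $\varphi$ with compact support in the set of matrices whose upper block is invertible.

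Fix $A$, let $q=|\det A|=O(n^r)$, and let $w$ be the last row of $M$. The group $\Gamma=A^{-1}\mathbb Z^r/\mathbb Z^r$ has order $q$. Its characters are $g\mapsto\chi(w\cdot g)$ for $w\in\mathbb Z^r/\mathbb Z^rA$. We have
$$\det(M\,|\,v)=\det A\cdot(v_d-wA^{-1}v').$$
So $M$ is primitive if and only if some $g\in\Gamma$ satisfies $w\cdot g\equiv-1/\det A\pmod1$, and then $\theta_M=g$.

This requires $\Gamma$ to be cyclic, say with generator $g_0$. Write $w\cdot g_0\equiv j/q$. Then the residues $w$ with $M$ primitive correspond to the units $j$ modulo $q$, and $\theta_M=\pm\bar\jmath g_0$. Here $\bar\jmath$ is the inverse of $j$, and the sign depends only on $A$. For $l\in\mathbb Z^r$, summing over these residues gives a Kloosterman sum:
$$\sum_w\chi(wA^{-1}l+h\cdot\theta_M)=\sum_j\chi\Big(\frac{\alpha j+\beta\bar\jmath}q\Big).\tag{9}$$
The integer $\alpha$ is defined by $A^{-1}l=\alpha g_0$ in $\Gamma$, and $\beta=\pm q\,h\cdot g_0$.

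By the Weil bound [IK04, Chapter 11], (9) has absolute value at most $q^{1/2+o(1)}\gcd(\beta,q)^{1/2}$. The number $\omega=q/\gcd(\beta,q)$ is the order of $h$ modulo $\mathbb Z^rA$. So $\omega hA^{-1}$ is a nonzero integer vector. As $\|A^{-1}\|=O(1/n)$ on the support of $\varphi$, we get $\omega=\Omega(n)$. Hence (9) is $O(n^{r-1/3})$, uniformly in $l$.

Now consider the periodic function $\xi\mapsto\sum_{z\in\mathbb Z^r}\varphi\big(A/n,(\xi+z)A/n\big)$. Its Fourier coefficients are absolutely summable, uniformly in $A$. Expanding it at $\xi=wA^{-1}$ and using (9), the part of (8) with a given $A$ is $O(n^{r-1/3})$. There are $O(n^{r^2})$ matrices $A$, and $r^2+r=dr$. ∎

We now relax the locks of [KKS20] by allowing their points to lie in different layers.

**Definition 7.3.** A *lock* consists of two sets $C_+,C_-$ of $d$ points $(\lambda,k)\in\mathbb R^r\times\mathbb Z$ each, such that

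1. $k>0$ on $C_+$ and $k<0$ on $C_-$, and
2. the positions of $C_+$ and of $C_-$ span two $r$-dimensional simplices with a common interior point.

**Lemma 7.4.** *For every lock and every $R$ there is a $K$ with the following property. If an affine function $g$ is positive on $C_+$ and negative on $C_-$, then $g(\lambda,k)$ has the sign of $k$ whenever $|\lambda|\le R$ and $|k|>K$. The same $K$ can be used for all sufficiently small perturbations of the positions in the lock.*

*Proof.* Write $g=\psi(\lambda)+\gamma k$. Let $K_0$ bound $|k|$ on the lock, and let $\lambda^*$ be the common interior point. Averaging over $C_+$ and over $C_-$ gives
$$\psi(\lambda^*)+\gamma k_+>0>\psi(\lambda^*)-\gamma k_-$$
for some $k_\pm\in(0,K_0]$. Hence $\gamma>0$ and $\psi(\lambda^*)<\gamma K_0$.

Write $\lambda^*=\sum_i p_ic_i$ as a convex combination of the positions $c_i$ of $C_+$, with all $p_i>0$. Since $\psi(c_j)>-\gamma K_0$ for all $j$, we get $p_i\psi(c_i)<2\gamma K_0$. Thus $|\psi(c_i)|\le2\gamma K_0/\min_jp_j$.

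Every $\lambda$ with $|\lambda|\le R$ is an affine combination of the $c_i$ with bounded coefficients. So $|\psi(\lambda)|\le K\gamma$ for a suitable $K$. All bounds are stable under small perturbations. ∎

For a basic tuple $x$, let $\mathcal F(x)$ be the set of half-spaces of $G_n$ that agree with the sign of $\ell_x$ outside layer $0$.

**Lemma 7.5.** *For almost every $(u,\Lambda,\theta)$ there is a finite set $W\subseteq\Lambda\times\mathbb Z$ with the following property. Suppose $x=x^{(n)}$ are basic tuples with $(x/n,\Lambda_x,\theta_x)\to(u,\Lambda,\theta)$. Then for all large $n$ an affine bijection maps $W$ into $G_n$, preserving layers, such that*

1. *the image contains all grid points of layer $0$, and*
2. *the regions of the members of $\mathcal F(x)$ correspond exactly to the regions of those half-spaces of $W$ that agree with the sign of $k$ outside layer $0$.*

*Proof.* For large $n$ we have $\Lambda_x=\Lambda$. Choose representatives with $\theta_x\to\theta$. Identify $(z,k)\in\Lambda\times\mathbb Z$ with the integer point $y$ in layer $k$ at position $z+k\theta_x$. By (7),
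$$y/n\to u_0+U(z+k\theta).$$
Almost surely none of these limits lies on the boundary of the cube, and the upper block of $U$ is invertible. The latter gives an $R$ that bounds the positions of all grid points for large $n$.

The set $\{\lambda:u_0+U\lambda\in(0,1)^d\}$ is open and almost surely contains $0$. By Kronecker's theorem, the points $z+k\theta$ with $k>0$ are almost surely dense in $\mathbb R^r$, and so are those with $k<0$. We can therefore choose a lock with positions in this open set. For large $n$, the corresponding integer points lie in $G_n$ and still form a lock.

Take $K$ from Lemma 7.4, large enough to include the layers of the lock, and put
$$W=\{(z,k):|k|\le K,\ u_0+U(z+k\theta)\in[0,1]^d\}.$$
For large $n$, this is exactly the set of grid points with $|k|\le K$. Let $g$ be an affine function with the sign of $k$ on $W$ outside layer $0$. It separates the lock, so by Lemma 7.4 it has the sign of $k$ on all remaining grid points. Hence these points impose no further constraint on the regions. ∎

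**Theorem 7.6.** *For every $d\ge2$ there is a probability distribution $\pi_d$ on $\mathbb N$, with mean $\sigma_d$, such that the fraction of half-spaces $f$ of $G_n$ with $\tau(f)=j$ converges to $\pi_d(j)$ for every $j$.*

*Proof.* The closure of each region is a pointed cone. Let $\rho(f)$ be the number of its extreme rays. These rays are spanned by the functions $\ell_x$ with $f\in\mathcal F(x)$.

Let $b(x)$ be the number of basic sets of grid points in layer $0$ of $x$. The ray of $\ell_x$ arises from exactly $d!\,b(x)/2$ basic tuples, because swapping two entries reverses its sign. Therefore
$$\#\{f:\tau(f)=j\}=\frac2{d!}\sum_x\Phi_j(x),\qquad\Phi_j(x)=\frac1{b(x)}\sum_{f\in\mathcal F(x)}\frac{[\tau(f)=j]}{\rho(f)}.$$

A member of $\mathcal F(x)$ is determined by its restriction to layer $0$. That layer has at most $2^db(x)$ affinely independent subsets. So (4) gives $\sum_j\Phi_j(x)\le2^d$.

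By Lemma 7.2 and Skorokhod's representation theorem, we may assume that $(x/n,\Lambda_x,\theta_x)$ converges almost surely. By Lemma 7.5, the sequence $(\Phi_j(x))_j$ is then almost surely equal, for all large $n$, to the sequence $(\Phi_j^\infty)_j$ computed from $W$. Bounded convergence and Theorem 5.4 show that the fraction in question tends to
$$\pi_d(j)=\mathbb E[\Phi_j^\infty]/\kappa_d .$$
Bounded convergence applied to $\sum_j\Phi_j$ gives $\sum_j\pi_d(j)=1$.

For the mean, let $\rho(f,y)$ be the number of extreme rays of the facet belonging to an essential point $y$. Define $\Psi_j$ like $\Phi_j$, but replace $1/\rho(f)$ by the sum of $1/\rho(f,y)$ over the essential points $y$ in layer $0$. Then
$$j\cdot\#\{f:\tau(f)=j\}=\frac2{d!}\sum_x\Psi_j(x).$$
These points remain essential when $f$ is restricted to layer $0$. So (4) gives $\sum_j\Psi_j(x)\le2d\cdot2^d$. The same limit argument yields $\sum_jj\,\pi_d(j)=\lim s(G_n)/t(G_n)=\sigma_d$. ∎
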